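\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Disp}{\Delta_{\bA,\bB}}

\begin{document}
\title{A Short Proof of Universal Approximation for Neural Networks of Low Displacement Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao et al.\ showed in 2017 that neural networks remain universal approximators when their weight matrices are made of square blocks of displacement rank one. The main step is to find such a block with a prescribed column $\bv$. We observe that the outer product $\bv\bh^T$ is such a block when $\bh$ is a suitably scaled left eigenvector of the second displacement operator. First, we use this to prove the full theorem in a few lines, with no inversion formula, diagonalization or genericity argument. We then show that a second outer product removes every assumption on the operators, for blocks of displacement rank at most one.
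\end{abstract}

\section{Introduction}\label{sintro}
A dense layer with $n$ inputs and $n$ outputs stores $n^2$ weights, which is costly in a large neural network. One remedy is to draw the weight matrices from a family described by $O(n)$ parameters, such as the circulant or Toeplitz-like matrices \cite{cheng,sindhwani}. It is then natural to ask which functions the network can still approximate.

\textbf{LDR Neural Networks:} Many such families consist of matrices of \emph{low displacement rank (LDR)}, meaning that $\bM-\bA\bM\bB$ has small rank for two fixed operators $\bA$ and $\bB$ \cite{kailath,pan}. The main theorem of Zhao, Liao, Wang, Li, Tang, Pan and Yuan \cite[Theorem 4.2]{zhao} says that, under certain conditions on $(\bA,\bB)$, one hidden layer built from blocks of displacement rank one can approximate any continuous function on the unit cube.

\textbf{Motivation of This Work:} The analytic part of that theorem is Cybenko's duality argument \cite{cybenko}. Nearly all the work in \cite{zhao} goes into an algebraic statement, Theorem 4.1 there: every vector $\bv$ is a column of some matrix whose displacement has the form $\bg\bh^T$. Its proof expands the matrix by an inversion formula and diagonalizes $\bA$ to obtain a linear system for $\bg$. It then argues that some $\bh$ makes this system nonsingular, by diagonalizing $\bB$ and counting the roots of a polynomial. All of these steps can be avoided by writing down the matrix first and computing its displacement afterwards.

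\textbf{Technical Preview and Contributions:} If $\bh^T\bB=\beta\bh^T$, then
\begin{equation}\label{ekey}
\bv\bh^T-\bA(\bv\bh^T)\bB=(\bv-\beta\bA\bv)\,\bh^T,
\end{equation}
and if $h_j=1$, the $j$-th column of $\bv\bh^T$ is $\bv$. We use this as follows.
\begin{itemize}
\item We prove both theorems of \cite{zhao} just mentioned at full strength. The algebraic part uses one eigenvector. The analytic part uses only the Hahn--Banach and Riesz representation theorems.
\item As a separate by-product, we extend universal approximation to every pair of real operators, with blocks of displacement rank at most one. The rank is exactly one whenever the displacement map is injective.
\end{itemize}

\textbf{Outline:} Section \ref{srw} discusses earlier work, and Section \ref{spre} fixes the notation and the claim to be proved. Section \ref{suap} contains the whole proof. Section \ref{sall} treats arbitrary operators, and Section \ref{scon} concludes.

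\section{Related Work}\label{srw}
\textbf{\textit{Universal Approximation: }}Cybenko \cite{cybenko} proved that unstructured networks with one hidden layer and a continuous discriminatory activation are dense in the continuous functions on the cube, and Barron \cite{barron} gave rates of approximation. The density argument in our Theorem \ref{tuap} is Cybenko's. The device of using one neuron in each block and silencing the others is taken from \cite{zhao}. Our contribution is the construction of the blocks.

\textbf{\textit{Structured Matrices in Neural Networks: }}Circulant and Toeplitz-like layers were studied in \cite{cheng} and \cite{sindhwani}. Thomas et al.\ \cite{thomas} learn the displacement operators from data, parametrize the weights by products of Krylov matrices, and note that their class contains the low-rank matrices. Liu, Jiao and Lim \cite{liu} give a short proof of universality for shallow Toeplitz and Hankel networks by inserting rows into a dense matrix, and they also treat deep networks of fixed width. Chen et al.\ \cite{chen} prove universality for diagonal-plus-low-rank layers. The last two works concern particular structures. For general prescribed operators, the only earlier proof we know is that of \cite{zhao}.

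\textbf{\textit{Linear Matrix Equations: }}Applying the map $\bM\mapsto\bA\bM\bB$ to outer products of eigenvectors is the classical way to find its spectrum \cite[Chapter 4]{horn}. Identity \eqref{ekey} is that computation with one factor left arbitrary. We claim no novelty for the identity itself, only for its use here.

\section{Preliminaries on Displacement Rank and Neural Networks}\label{spre}
\subsection{Matrix Displacement}
Fix $\bA,\bB\in\R^{n\times n}$. The \emph{Stein displacement} of $\bM\in\R^{n\times n}$ is
\[
\Disp(\bM)=\bM-\bA\bM\bB,
\]
and its rank is the \emph{displacement rank} of $\bM$. In \cite{zhao} the operators are assumed to satisfy the following conditions:
\begin{itemize}
\item[i)] $\bA^q=a\bI$ for an integer $1\le q\le n$ and a scalar $a\ne0$;
\item[ii)] $\bI-a\bB^q$ is nonsingular;
\item[iii)] the $n$ eigenvalues of $\bB$ have pairwise distinct absolute values.
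\end{itemize}
They are also assumed there to be nonsingular and diagonalizable, which we will not use.

\subsection{LDR Neural Networks}
Let $I^n=[0,1]^n$, and let $C(I^n)$ be the space of continuous real functions on $I^n$ with the maximum norm. A \emph{network with $k$ blocks} and activation $\sigma:\R\to\R$ is a function
\begin{equation}\label{enn}
G(\bx)=\sum_{l=1}^{kn}\alpha_l\,\sigma(\bw_l^T\bx+\theta_l),
\qquad \alpha_l,\theta_l\in\R,\quad \bw_l\in\R^n.
\end{equation}
Its \emph{blocks} are the $n\times n$ matrices $\bW_i$ defined by $[\bw_1|\cdots|\bw_{kn}]=[\bW_1|\cdots|\bW_k]$.

\subsection{Problem Statement}
Given $f\in C(I^n)$, $\epsilon>0$ and operators satisfying i)--iii), we must find a network \eqref{enn} within $\epsilon$ of $f$ whose blocks all have displacement rank one. The defining formula in \cite{zhao}, namely $\Disp(\bM)=\bg\bh^T$, also admits displacement rank zero. We prove the approximation theorem with rank exactly one, which covers both readings.

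\section{The Universal Approximation Property from One Eigenvector}\label{suap}
We begin with the matrix statement, which implies \cite[Theorem 4.1]{zhao}, and then pass to networks.

\begin{theorem}\label{tcol}
Let $\bA,\bB\in\R^{n\times n}$ satisfy i)--iii). There are a vector $\bh\in\R^n$ and an index $j$ such that, for every $\bv\in\R^n$, the matrix $\bM=\bv\bh^T$ has $j$-th column $\bv$ and satisfies $\Disp(\bM)=\bg\bh^T$ for some $\bg\in\R^n$. If $\bv\ne\zero$, the displacement rank of $\bM$ is exactly one.
\end{theorem}
\begin{proof}
Let $\beta$ be an eigenvalue of $\bB$. It is real, since otherwise $\bar\beta$ would be a second eigenvalue of the same absolute value. Choose a real $\bh\neq\zero$ with $\bh^T\bB=\beta\bh^T$, scaled so that $h_j=1$ for some $j$. Then $\bM=\bv\bh^T$ has $j$-th column $\bv$, and
\[
\Disp(\bM)=\bv\bh^T-\bA\bv\,\bh^T\bB=(\bv-\beta\bA\bv)\,\bh^T.
\]
If this vanishes, then $\bv=\beta\bA\bv$, and so $\bv=\beta^q\bA^q\bv=a\beta^q\bv$. But $1-a\beta^q$ is an eigenvalue of the nonsingular matrix $\bI-a\bB^q$, hence $\bv=\zero$.
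\end{proof}

The class of activations is the same as in \cite{cybenko} and \cite{zhao}.

\begin{definition}
A continuous function $\sigma:\R\to\R$ is \emph{discriminatory} if no nonzero finite signed Borel measure $\mu$ on $I^n$ satisfies
\begin{equation}\label{edisc}
\int_{I^n}\sigma(\bv^T\bx+b)\,d\mu(\bx)=0
\end{equation}
for all $\bv\in\R^n$ and $b\in\R$.
\end{definition}

\begin{theorem}[Universal Approximation; Theorem 4.2 of \cite{zhao}]\label{tuap}
Let $\sigma$ be continuous and discriminatory, and let $\bA,\bB\in\R^{n\times n}$ satisfy i)--iii). For every $f\in C(I^n)$ and $\epsilon>0$ there is a network $G$ of the form \eqref{enn}, all of whose blocks have displacement rank exactly one, such that
\[
\max_{\bx\in I^n}|G(\bx)-f(\bx)|<\epsilon.
\]
\end{theorem}
\begin{proof}
The functions $\sigma(\bv^T\bx+b)$ with $\bv\ne\zero$ and $b\in\R$ span a dense subspace of $C(I^n)$. Otherwise, the Hahn--Banach and Riesz representation theorems would give a nonzero finite signed Borel measure $\mu$ satisfying \eqref{edisc} for all $\bv\ne\zero$ and all $b$. As $\bv\to\zero$ the integrand converges uniformly to $\sigma(b)$, so \eqref{edisc} would hold for $\bv=\zero$ too, and $\sigma$ would not be discriminatory.

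Hence some function
\[
F(\bx)=\sum_{i=1}^k c_i\,\sigma(\bv_i^T\bx+b_i),\qquad \bv_1,\dots,\bv_k\ne\zero,
\]
satisfies $\max_{I^n}|F-f|<\epsilon$. Take $\bh$ and $j$ from Theorem \ref{tcol} and put $\bW_i=\bv_i\bh^T$. This block has displacement rank one and $j$-th column $\bv_i$. Give the $j$-th neuron of block $i$ the bias $b_i$ and the output weight $c_i$, and set all other biases and output weights to zero. Then $G=F$.
\end{proof}

This completes the proof of the main theorem of \cite{zhao}. Our blocks have ordinary rank one, and the theorem cannot promise more under its hypotheses. Indeed, $\bA=\bI$ and $\bB=\mathrm{diag}(2,\dots,n+1)$ satisfy all of them with $q=a=1$, and for this pair $\Disp(\bM)=\bM(\bI-\bB)$ has the same rank as $\bM$.

\section{LDR Neural Networks with Arbitrary Operators}\label{sall}
This section is not needed for Theorem \ref{tuap}. For $n\ge2$, condition iii) rules out the most common choices of $\bB$, the nilpotent and cyclic shifts. We used it only to find a real eigenvalue. When there is none, the standard passage to the real invariant plane of a complex eigenvector serves instead.

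\begin{theorem}\label{tall}
For any $\bA,\bB\in\R^{n\times n}$ there is an index $j$ such that every $\bv\in\R^n$ is the $j$-th column of a real matrix of displacement rank at most one.
\end{theorem}
\begin{proof}
If $\bB$ has a real eigenvalue, use \eqref{ekey} with a real left eigenvector scaled so that $h_j=1$ for some $j$. Otherwise choose $\beta\in\mathbb{C}\setminus\R$, $\bz\in\mathbb{C}^n$ and $j$ with $\bz^T\bB=\beta\bz^T$ and $z_j=1$. Put $s=2\operatorname{Re}\beta$ and $t=|\beta|^2$, so that $\beta^2=s\beta-t$, and define the real vectors
\[
\bu=\frac{\operatorname{Im}\bz}{\operatorname{Im}\beta},\qquad
\bh=\frac{\operatorname{Im}(\beta\bz)}{\operatorname{Im}\beta}.
\]
Then $u_j=0$ and $h_j=1$. Since $\bB$ is real, we also have $\bu^T\bB=\bh^T$ and $\bh^T\bB=s\bh^T-t\bu^T$. Therefore $\bM=\bv\bh^T-t\bA\bv\bu^T$ has $j$-th column $\bv$, and
\begin{align*}
\Disp(\bM)
&=\bv\bh^T-t\bA\bv\bu^T-\bA\bv(s\bh^T-t\bu^T)+t\bA^2\bv\bh^T\\
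&=(\bv-s\bA\bv+t\bA^2\bv)\,\bh^T.\qedhere
\end{align*}
\end{proof}

\begin{coro}\label{call}
Theorem \ref{tuap} holds for all $\bA,\bB\in\R^{n\times n}$ with ``at most one'' in place of ``exactly one''. It holds with ``exactly one'' whenever $\Disp$ is injective, and in particular under i) and ii) alone.
\end{coro}
\begin{proof}
In the proof of Theorem \ref{tuap}, let $\bW_i$ be the matrix that Theorem \ref{tall} gives for $\bv_i$. It is nonzero because $\bv_i\ne\zero$, so its displacement is nonzero if $\Disp$ is injective. Under i) and ii), the equation $\bM=\bA\bM\bB$ implies $\bM=\bA^q\bM\bB^q=a\bM\bB^q$ and hence $\bM=\zero$, so $\Disp$ is injective.
\end{proof}

Some condition is needed for rank exactly one, since $\Disp=0$ when $\bA=\bB=\bI$.

The same construction rewrites any one-hidden-layer network with $k$ neurons, without changing the function it computes, as a network with $k$ blocks of displacement rank at most one. This is the embedding used in \cite[Section 5]{zhao} to transfer the error bound of \cite{barron}. Thus every error bound for $k$ unstructured neurons holds for $k$ blocks, for every pair of real operators.

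\section{Conclusion}\label{scon}
The universal approximation theorem for LDR neural networks follows from Cybenko's argument and the choice $\bW_i=\bv_i\bh^T$, where $\bh$ is a left eigenvector of $\bB$. With one more term in each block, and displacement rank at most one, no assumption on the operators is needed. Like the original proof, ours uses one neuron per block, so it does not show whether the remaining neurons can reduce the number of blocks required.

\begin{thebibliography}{99}
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{chen} Y.~Chen, A.~Li, J.~Kim, and J.~Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.

\bibitem{cheng} Y.~Cheng, F.~X. Yu, R.~S. Feris, S.~Kumar, A.~Choudhary, and S.-F. Chang. An exploration of parameter redundancy in deep networks with circulant projections. In \emph{IEEE International Conference on Computer Vision}, 2015.

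\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems}, 2(4):303--314, 1989.

\bibitem{horn} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{kailath} T.~Kailath, S.-Y. Kung, and M.~Morf. Displacement ranks of matrices and linear equations. \emph{Journal of Mathematical Analysis and Applications}, 68(2):395--407, 1979.

\bibitem{liu} Y.~Liu, S.~Jiao, and L.-H. Lim. LU decomposition and Toeplitz decomposition of a neural network. \emph{Applied and Computational Harmonic Analysis}, 68:101601, 2024. arXiv:2211.13935.

\bibitem{pan} V.~Y. Pan. \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}. Birkh\"auser, 2001.

\bibitem{sindhwani} V.~Sindhwani, T.~N. Sainath, and S.~Kumar. Structured transforms for small-footprint deep learning. In \emph{Advances in Neural Information Processing Systems}, 2015. arXiv:1510.01722.

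\bibitem{thomas} A.~T. Thomas, A.~Gu, T.~Dao, A.~Rudra, and C.~R\'e. Learning compressed transforms with low displacement rank. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.02309.

\bibitem{zhao} L.~Zhao, S.~Liao, Y.~Wang, Z.~Li, J.~Tang, V.~Pan, and B.~Yuan. Theoretical properties for neural networks with weight matrices of low displacement rank. arXiv:1703.00144, 2017. A conference version appears in \emph{Proceedings of ICML}, PMLR 70:4082--4090, 2017. Theorem numbers refer to the arXiv version.
\end{thebibliography}

\end{document}
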